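# Expressive Power of GZ-Aggregates and the Elimination of Vicious Circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantics of Gelfond and Zhang forbids deriving an atom through an aggregate over a set that contains it. This paper determines what that principle adds and what it removes when disjunction-free programs query finite databases. Negation-free programs whose only aggregate is *always true* express exactly the Boolean queries of least fixpoint logic. With monotone counting and a polynomial range of integers, they express exactly those of fixpoint logic with counting. On the other hand, without built-in order or arithmetic, a standard four-rule counting query cannot be expressed by monotone counting and stratified negation. Recursion through negation repairs this loss: for every set of aggregates, the programs that can be evaluated by completing each set before aggregating it capture inflationary fixpoint logic over those aggregates. A faithful, database-independent compilation of convex aggregates from the mainstream semantics into that of Gelfond and Zhang follows.

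## 1 Introduction

In answer set programming (ASP), a problem is described by a fixed set of rules, an instance by a database, and solutions by stable models (Gelfond and Lifschitz 1991). Aggregates let rules refer to properties of sets, and many natural definitions use them recursively. In the *party invitation* problem (Ross and Sagiv 1997), some people have already accepted, and anyone else goes if enough of their friends go:

$$
\begin{aligned}
goes(X) &\leftarrow init(X) & ok(X,Y) &\leftarrow friend(X,Y),\ goes(Y)\\
goes(X) &\leftarrow quota(Z),\ \mathrm{COUNT}[Y: ok(X,Y)]\ge Z \quad & yes &\leftarrow vip(X),\ goes(X).
\end{aligned}\tag{1}
$$

Under the semantics implemented by mainstream solvers (Faber et al. 2011; Ferraris 2011), called F-stable model semantics, program (1) denotes its least model. The G-stable model semantics of Gelfond and Zhang (2014) follows instead the *vicious circle principle*: a rule can be used only after all true atoms under its aggregates have been derived. Program (1) may then have no stable model.

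Alviano and Leone (2015) classified the complexity of G-stable semantics for propositional programs and compiled it into F-stable semantics. They noticed that monotone aggregates can simulate integrity constraints, and also negation if disjunction is available, and they described this as a gain in expressive power. Program (1) suggests that there is also a loss. Complexity results measure neither, since cautious reasoning without negation and disjunction, and with monotone aggregates, is P-complete under both semantics. The present paper measures both, for disjunction-free programs with variables.

Concerning the gain, consider Datalog with the single aggregate $\mathrm{COUNT}[\cdots]\ge 0$. Under F-stable semantics this aggregate can be erased. Under G-stable semantics, the resulting language is proved to express exactly the Boolean queries of least fixpoint logic. It is therefore stronger than Datalog with stratified negation, and it captures polynomial time on ordered databases. With variable lower bounds and a polynomial range of integers, negation-free programs capture fixpoint logic with counting. They then express even monotone queries, such as bipartite matching, that are out of their reach under F-stable semantics.

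Concerning the loss, the query computed by (1) is proved not to be expressible under G-stable semantics by any program with monotone counting aggregates and stratified negation, in the absence of built-in order and arithmetic. Recursion through aggregates is allowed in this result, and so is the use of incoherence as an answer.

Finally, the loss is shown to disappear when recursion through negation is permitted. For arbitrary aggregates, and with no order or arithmetic, every inflationary definition is compiled into a program whose evaluation never aggregates an unfinished set. Such a program has one stable model, the same under both semantics. This yields, for convex aggregates, a converse of the compilation by Alviano and Leone that does not depend on the database.

## 2 Background

**Syntax.** A *database* $D$ consists of a finite nonempty universe $U$, whose elements may include natural numbers, and a relation over $U$ for each *input* predicate. An *aggregate function* $Q$, of arities $t,r\ge0$, assigns a truth value $Q_U(\bar z,S)$ to each universe $U$, tuple $\bar z\in U^t$ and set $S\subseteq U^r$. It is *monotone* if truth is preserved by enlarging $S$. It is *convex* if truth at $S$ and $S''$ implies truth at every $S'$ with $S\subseteq S'\subseteq S''$.

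An *aggregate* has the form $Q[\bar Z;\bar Y:q(\bar X,\bar Y)]$. The variables $\bar Y$ are local, and all other variables of a rule are global. A conjunction is aggregated by first giving it a name, as in (1). A *counting aggregate* is $\mathrm{COUNT}[\bar Y:q(\bar X,\bar Y)]\ge b$, where the bound $b$ is a natural number or a variable. It is false if the value of $b$ is not a number.

A *rule* has an atom over a non-input predicate as its head. Its body consists of atoms, negated atoms ${\sim}p(\bar X)$ and aggregates. A *program* is a finite set of rules. All arguments of atoms are variables, and there are no built-in predicates. Equality is available through the rule $eq(X,X)\leftarrow$.

A program is *positive* if it has no negation and its aggregates are monotone. It is *negation-stratified* if its aggregates are monotone and its non-input predicates can be divided into strata so that a rule mentions no stratum above that of its head, and negates only input predicates and lower strata. Recursion through aggregates is allowed in both cases.

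**Semantic notions.** The ground program $\Pi[D]$ consists of the facts of $D$ and all rules obtained from $\Pi$ by assigning elements of $U$ to global variables. A ground aggregate $A=Q[\bar z;\bar Y:q(\bar a,\bar Y)]$ has domain $dom(A)=\{q(\bar a,\bar b)\mid \bar b\in U^r\}$. It is true in a set $I$ of atoms if $Q_U(\bar z,\{\bar b\mid q(\bar a,\bar b)\in I\})$ is true. A model is *supported* if each of its atoms is the head of a rule whose body is true in it. The *perfect model* of a negation-stratified program is computed stratum by stratum, by iterating the immediate consequence operator to its least fixpoint.

**F- and G-stable models.** The reduct $F(\Pi[D],I)$ keeps the rules whose bodies are true in $I$ and deletes their negated atoms. The reduct $G(\Pi[D],I)$ additionally replaces each aggregate $A$ by the atoms in $I\cap dom(A)$. For $X\in\{F,G\}$, a model $I$ of $\Pi[D]$ is *X-stable* if no proper subset of $I$ is a model of $X(\Pi[D],I)$. A ground program is *X-coherent* if it has an X-stable model.

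Stable models of either kind are supported, because removing an unsupported atom leaves a model of the reduct. The only F-stable model of a positive program is its least model. The G-reduct is a definite program, and its *stages* $J_0=\emptyset\subseteq J_1\subseteq\cdots$ are the iterates of its immediate consequence operator. Thus a model $I$ is G-stable if and only if some stage equals $I$.

**Example 1.** Consider the positive program

$$wf(X)\leftarrow \mathrm{COUNT}[Y:s(X,Y)]\ge0,\qquad s(X,Y)\leftarrow edge(X,Y),\ wf(Y).$$

In its least model, $wf$ holds everywhere and $s$ equals $edge$. In the G-reduct, $wf(a)$ requires $s(a,b)$ for every successor $b$ of $a$. The program is therefore G-coherent exactly on acyclic graphs. ■

**Queries.** A *Boolean query* is a class of databases. A program *expresses* it under X-stable semantics if membership of $D$ in the class is equivalent to a fixed one of three conditions, called *modes*:

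- $\Pi[D]$ is X-coherent;
- the atom $yes$ belongs to some X-stable model (brave mode);
- the atom $yes$ belongs to all X-stable models (cautious mode).

Under F-stable semantics, positive programs express only *monotone* queries, that is, queries preserved by adding tuples to input relations. The query expressed by (1) under F-stable semantics in brave mode is called PARTY.

**Fixpoint logics.** LFP is first-order logic with least fixpoints of positive formulas. On finite structures, every LFP sentence is equivalent to one of the form

$$\exists\bar x\,[\mathrm{lfp}_{P,\bar x}\,\psi](\bar x),\tag{2}$$

where $\psi$ is first-order, in negation normal form, and positive in $P$ (Immerman 1986).

For a set $\mathcal Q$ of aggregate functions, $\mathrm{IFP}(\mathcal Q)$ extends first-order logic by the formulas $Q[\bar z;\bar y:\theta]$, for $Q\in\mathcal Q$, and $[\mathrm{ifp}_{P,\bar y}\,\psi](\bar u)$. The latter states that $\bar u$ belongs to the limit of $P^0=\emptyset$, $P^{i+1}=P^i\cup\psi(P^i)$, where $\psi(S)$ is the set of tuples satisfying $\psi$ when $P$ is read as $S$. Operators may be nested. As usual, simultaneous inductions can be coded as single ones (Ebbinghaus and Flum 1999).

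Fixpoint logic with counting, FPC, is inflationary fixpoint logic over two sorts: the $n$ objects of a structure, and the ordered numbers $0,\dots,n$. It has quantifiers $\exists^{\ge j}x$, for an object variable $x$ and a number variable $j$. Arithmetic on tuples of numbers and counting of tuples are definable in it (Otto 1997).

## 3 Expressive Power

Table 1 summarizes the results. Its last row is the subject of Section 4. Proofs are given in the appendices.

| Programs | F-stable semantics | G-stable semantics |
|---|---|---|
| positive, counting with constant bounds | monotone queries only | exactly LFP |
| positive, counting, with integers | misses bipartite matching | exactly FPC |
| negation-stratified, counting | expresses PARTY | misses PARTY |
| predicative, any set $\mathcal Q$ | exactly $\mathrm{IFP}(\mathcal Q)$ | exactly $\mathrm{IFP}(\mathcal Q)$ |

*Table 1. Boolean queries expressed by disjunction-free programs.*

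The analysis starts from an extension of Lemma 1 of Alviano and Leone (2015).

**Lemma 1.** *Let $\Pi$ be negation-stratified, and $I$ be a G-stable model of $\Pi[D]$. Then $I$ is the perfect model. If moreover $I=J_\rho$, every stratum reaches its fixpoint within $\rho$ iterations.*

### 3.1 Positive Programs

In a G-reduct, an aggregate is a conjunction of the true atoms in its domain. If all atoms in the domain are true, it acts as a universal quantifier. If the domain is a single atom that, when true, can only be derived at the very end, it acts as a test for falsity. The following construction arranges both situations.

**Definition 1.** Let $\varphi$ have the form (2). For each occurrence $\theta$ of a subformula of $\psi$, let $p_\theta$ be a fresh predicate whose arguments $\bar V$ are the variables in scope at $\theta$. Let $R$ range over input predicates and $eq$. Program $chk(\varphi)$ consists of the following rules, together with the rule for $eq$.

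1. The rules $g\leftarrow\mathrm{COUNT}[\,:g]\ge0$ and $g\leftarrow p_\psi(\bar X)$.
2. The rules $p_\theta(\bar V)\leftarrow g$ for each $\theta$, and $late_R(\bar X)\leftarrow R(\bar X),g$ for each $R$.
3. For each $\theta$, rules with head $p_\theta(\bar V)$ and the bodies below.

| $\theta$ | body |
|---|---|
| $R(\bar u)$ | $R(\bar U)$ |
| $\neg R(\bar u)$ | $\mathrm{COUNT}[\,:late_R(\bar U)]\ge0$ |
| $P(\bar u)$ | $p_\psi(\bar U)$ |
| $\eta\wedge\eta'$ | $p_\eta(\bar V),\ p_{\eta'}(\bar V)$ |
| $\eta\vee\eta'$ | $p_\eta(\bar V)$ in one rule, $p_{\eta'}(\bar V)$ in another |
| $\exists y\,\eta$ | $p_\eta(\bar V,Y)$ |
| $\forall y\,\eta$ | $\mathrm{COUNT}[Y:p_\eta(\bar V,Y)]\ge0$ |

The least model always contains $g$ and all atoms over the predicates $p_\theta$. In the G-reduct, however, the first rule becomes $g\leftarrow g$, so $g$ can be derived only by evaluating $\varphi$.

**Theorem 1.** *Under G-stable semantics, positive programs whose aggregates are counting aggregates with constant bounds express exactly the Boolean queries of LFP. This holds in each of the three modes, and the bound $0$ suffices.*

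### 3.2 Positive Programs with Integers

Let $D$ be a database of $n$ objects, none of them a number, and let $c\ge1$. The database $D^{[c]}$ adds the integers $0,\dots,N$, where $N=(n+1)^c-1$. It also adds the relations $zero$, $last$ and $succ$ on these integers, and a relation $obj$ holding the objects. A program expresses a query *with integers* if, for some fixed $c$, it gives the answer for $D$ when run on $D^{[c]}$.

Definition 1 does not extend to FPC, because a G-reduct cannot count. All counting must be done by the least model, which depends monotonically on the input. The way around is that $\bar a\notin R$ holds exactly when $|R\cup\{\bar a\}|\ge|R|+1$. A positive program can therefore evaluate a formula once for each guess of the sizes of the input relations, using integers to number the stages of fixpoints. The stability check then selects the correct guess.

**Theorem 2.** *Under G-stable semantics, positive programs with counting aggregates express, with integers, exactly the Boolean queries of FPC. This holds in each of the three modes.*

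LFP captures polynomial time on linearly ordered structures (Immerman 1986; Vardi 1982). FPC captures it on every class of graphs that excludes a minor (Grohe 2012). The same therefore holds for the programs of Theorems 1 and 2, respectively. The advantage over F-stable semantics is not limited to nonmonotone queries.

**Corollary 1.** *With integers, positive programs with counting aggregates are strictly more expressive under G-stable than under F-stable semantics. The existence of a perfect matching in a bipartite graph separates the two.*

### 3.3 A Query That Is Lost

An order or a range of integers can be used to number the stages of a recursion. Without such built-ins, the inability of the G-reduct to count becomes a real limitation.

The stages of a G-reduct are determined by the model, and by the truth values of the aggregates in it, using first-order quantifiers alone. If these distinguish only a few kinds of tuples, there are only a few stages, and by Lemma 1 the program converges quickly. Appendix A constructs databases on which invitations spread for arbitrarily many rounds, while the perfect model of a given negation-stratified program distinguishes a bounded number of kinds of tuples. On them, the program is either incoherent or stops too early.

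**Theorem 3.** *No negation-stratified program with counting aggregates, and without built-in order or arithmetic, expresses PARTY under G-stable semantics, in any of the three modes.*

Nonrecursive tests of the form $\mathrm{COUNT}[\cdots]<b$ are covered, since they can be written with stratified negation. Together with Example 1, the theorem gives the following.

**Corollary 2.** *Without built-ins, positive programs with counting aggregates have incomparable expressive power under F- and G-stable semantics.*

## 4 Compilation

This section shows that vicious circles can be removed once negation may occur in recursion. The target is a class of programs that obey the principle in a strong operational sense.

**Definition 2.** The *strict evaluation* of $\Pi[D]$ starts with all atoms undecided. A negated atom is decided when its atom is. An aggregate is decided only when all atoms of its domain are, and it then takes its value on the true ones. Each round makes true the atoms having a rule whose body literals are all true, and makes false the atoms all of whose rules have a false body literal. Program $\Pi$ is *predicative* if, for every $D$, all atoms are eventually decided.

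**Lemma 2.** *If $\Pi$ is predicative, the atoms made true by strict evaluation form the only supported model of $\Pi[D]$. They also form its only G-stable model and its only F-stable model.*

To compile a fixpoint, each of its stages must be stored separately before being aggregated. As no integers are available, a stage is named by any tuple that enters the fixpoint at that stage. The difficulty is to close a stage, deciding which tuples are *not* in it, while later stages are still undecided.

**Definition 3 (Rewriting).** Let $\varphi$ be a formula of $\mathrm{IFP}(\mathcal Q)$ whose only first-order operators are $\neg,\wedge,\exists$. Program $pred(\varphi)$ has a predicate $p_\theta(\bar V)$ for each subformula occurrence $\theta$, where $\bar V$ lists the variables in scope. Input atoms, equalities, $\wedge$ and $\exists$ are treated as in item 3 of Definition 1. The body for $\neg\eta$ is ${\sim}p_\eta(\bar V)$, and the body for $Q[\bar z;\bar y:\eta]$ is $Q[\bar Z;\bar Y:p_\eta(\bar V,\bar Y)]$.

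For $\theta=[\mathrm{ifp}_{P,\bar y}\,\psi](\bar u)$, let $A,B,C$ be tuples of variables of the arity of $P$. All predicates below are fresh and have additional leading arguments $\bar V$, which are not shown. Formula $\psi$ is rewritten twice:

- The first copy defines $first(A)$, and occurrences of $P$ receive no rule.
- The second copy has the additional arguments $C$ and defines $next(C,A)$. An occurrence $P(\bar w)$ receives the body $upto(C,\bar W)$.

The following rules are added, and $p_\theta$ receives the body $fix(\bar U)$:

$$
\begin{aligned}
&(r_1)\ \ upto(B,A)\leftarrow first(A) && (r_5)\ \ more(C)\leftarrow next(C,A),\ {\sim}upto(C,A)\\
&(r_2)\ \ upto(B,A)\leftarrow next(C,A),\ {\sim}upto(C,B)\quad && (r_6)\ \ some\leftarrow first(A)\\
&(r_3)\ \ upto(B,A)\leftarrow {\sim}more(C),\ {\sim}upto(C,B) && (r_7)\ \ fix(A)\leftarrow first(A)\\
&(r_4)\ \ upto(B,A)\leftarrow {\sim}some && (r_8)\ \ fix(A)\leftarrow next(C,A),\ {\sim}upto(C,A).
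\end{aligned}
$$

Intuitively, $upto(b,a)$ says that $a$ enters the fixpoint no later than $b$. Rules $r_3$ and $r_4$ detect the end of the induction and settle the tuples that never enter.

**Example 2.** For positive quotas, the people who go to the party in (1) are given by $fix$ in the program consisting of $r_1,\dots,r_8$ and the following simplified rules:

$$
\begin{aligned}
first(A)&\leftarrow init(A) & seen(C,A,Y)&\leftarrow friend(A,Y),\ upto(C,Y)\\
next(C,A)&\leftarrow init(A)\quad & next(C,A)&\leftarrow quota(Z),\ \mathrm{COUNT}[Y:seen(C,A,Y)]\ge Z.
\end{aligned}
$$

The aggregate is still recursive, but each of its instances is evaluated on a finished set. ■

**Theorem 4.** *Let $\mathcal Q$ be any set of aggregate functions. For every formula $\varphi$ of $\mathrm{IFP}(\mathcal Q)$, program $pred(\varphi)$ is predicative, and $p_\varphi$ is the relation defined by $\varphi$. Conversely, every relation computed by a predicative program over $\mathcal Q$ is definable in $\mathrm{IFP}(\mathcal Q)$.*

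### 4.1 Properties

The rewriting is independent of the database and introduces no new aggregate function. By Lemma 2, its output has the same meaning under every semantics that accepts all G-stable models and only supported models.

The perfect model of a negation-stratified program over $\mathcal Q$ is definable in $\mathrm{IFP}(\mathcal Q)$. Hence all its relations are computed by predicative programs. Theorem 3 shows that, for counting aggregates, the recursion through negation in these programs cannot be avoided in general.

Programs with several F-stable models are handled by guessing a model and checking its stability with a predicative program.

**Theorem 5.** *Let $\Pi$ be a disjunction-free program with convex aggregates. A disjunction-free program $\Pi'$ over the same aggregate functions can be constructed such that, for every $D$, restriction to the predicates of $\Pi$ is a bijection from the G-stable models of $\Pi'[D]$ to the F-stable models of $\Pi[D]$.*

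## 5 Related Work

The closest work is that of Alviano and Leone (2015), whose ground definitions are used here. The first rule of Definition 1 is taken from their P-hardness proof, and item 2 adapts the saturation technique of Eiter and Gottlob (1995). Later work represents GZ-aggregates by propositional formulas (Cabalar et al. 2019) and compares the stable models and the complexity of the various aggregate semantics (Alviano et al. 2023). Those comparisons concern the meaning of a given program, whereas the question here is which queries have a program at all.

Without aggregates, brave reasoning captures NP for normal programs (Schlipf 1995) and $\Sigma^P_2$ for disjunctive programs (Eiter et al. 1997). The well-founded semantics captures LFP (Van Gelder 1993), while stratified Datalog is strictly weaker (Kolaitis 1991). Grädel and Otto (1993) characterized FPC by a Datalog with exact counting terms and inflationary evaluation. Theorems 1 and 2 reach these logics with programs in which every construct is monotone. Complementing a set of known size by thresholds is the slice-function idea of Berkowitz (1982). Monotone circuit lower bounds were applied to Datalog by Afrati et al. (1995).

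Strict evaluation combines the operator of Fitting (1985) with the treatment of aggregates in the well-founded semantics of Kemp and Stuckey (1991). It is close in spirit to modular stratification (Ross 1994). Naming stages by tuples goes back to the stage comparison theorem (Moschovakis 1974; Gurevich and Shelah 1986). Flum et al. (1997) proved that aggregate-free well-founded programs can be made total. Theorem 4 obtains totality for arbitrary aggregates, which provide no information until their whole domain is decided.

Mumick and Shmueli (1995) proved limitations of stratified aggregation. Theorem 3 differs in allowing recursion through aggregates, as G-stable semantics does. Its proof builds on the known fact that fixpoints converge in boundedly many steps on structures with extension properties (Blass et al. 1985).

## 6 Conclusion

The vicious circle principle changes the expressive power of monotone aggregates in both directions. Its stability check turns positive programs into a language for LFP, and for FPC when counting and integers are available. Without order or arithmetic, it also excludes a basic monotone counting query, even in the presence of stratified negation. Recursion through negation removes this limitation, since predicative programs capture inflationary fixpoint logic over any set of aggregates. An exact logical description of positive programs with variable counting bounds and no built-ins remains open.

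## Appendix A: Proofs of Section 3

### A.1 Positive programs

**Proof of Lemma 1.** Since $I$ is supported, it agrees with $D$ on input predicates. Fix a stratum, and interpret input predicates and lower strata as in $I$. Let $M_i$ be the $i$-th iterate of the operator of the stratum. This operator is monotone and $I$ is a model, so $M_i\subseteq I$.

We show by induction that every atom of the stratum in $J_i$ is in $M_i$. An atom of $J_{i+1}$ has a rule whose body is true in $I$, whose positive atoms are in $J_i$, and whose aggregates $A$ satisfy $I\cap dom(A)\subseteq J_i$. Each aggregate therefore sees the same set at iteration $i$ as in $I$. The whole body is true at that iteration, and the head is in $M_{i+1}$.

Hence, if $I=J_\rho$, the fixpoint of the stratum is $M_\rho$ and agrees with $I$. Induction on the strata concludes the proof. □

**Proof of Theorem 1.** Let $\Pi$ be positive with constant bounds. Its aggregates are positive first-order conditions, so its least model $I$ is definable in LFP. Given $I$, the operator of the G-reduct is first-order and positive, because an aggregate over $q$ contributes its truth value in $I$ and the condition

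$$\forall\bar y\,\big(q^I(\bar x,\bar y)\to q^J(\bar x,\bar y)\big).$$

The least model $J$ of the reduct is thus definable in LFP. By Lemma 1, the G-stable models are $\{I\}$ if $I=J$, and there are none otherwise. All three modes are therefore definable in LFP.

Conversely, let $\varphi$ have the form (2), and let $I$ be the least model of $chk(\varphi)[D]$. It contains $g$ and every atom over every $p_\theta$, and $late_R$ equals $R$ in it. The rules with aggregates have the following G-reducts:

- The first rule becomes $g\leftarrow g$.
- The rule for $\forall y\,\eta$ at $\bar a$ has body $\{p_\eta(\bar a,b)\mid b\in U\}$.
- The rule for $\neg R(\bar a)$ is a fact if $\bar a\notin R$, and has body $late_R(\bar a)$ otherwise.

Let $\Delta$ consist of the rules of the reduct that have neither $g$ nor a $late$ atom in the body. In the least model $M$ of $\Delta$, each $p_\theta$ is the relation defined by $\theta$ when $P$ is the least fixpoint of $\psi$. Indeed, these relations are closed under the rules of $\Delta$, and each of their tuples is derived by induction on the stages of the fixpoint and on $\theta$. Hence $g\in M$ if and only if $D\models\varphi$.

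If $g\notin M$, then $M$ contains no $late$ atom, so it is a model of the whole reduct and a proper subset of $I$. If $g\in M$, the rules of item 2 derive all of $I$. By Lemma 1, $chk(\varphi)[D]$ is G-coherent if and only if $D\models\varphi$.

For brave mode, add the fact $yes$. For cautious mode, apply the construction to a sentence of the form (2) equivalent to $\neg\varphi$, and give $yes$ no rule. □

**Proof of Theorem 2.** The integers of $D^{[c]}$ can be represented by $c$-tuples over $\{0,\dots,n\}$, and counting aggregates are then definable in FPC. The first part of the previous proof shows that every expressible query is in FPC.

Conversely, let $\varphi$ be an FPC sentence. Let $r\ge1$ bound the arities of the input relations, and put $c=r+1$, so that $N\ge n^r+1$. After relativizing number variables to the formula $\exists^{\ge j}x\,(x=x)$, we may let them range over $0,\dots,N$. We may also assume that the only operators are $\neg$, $\wedge$, $\exists j$ over numbers, $\exists^{\ge j}x$, and ifp.

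*A positive program $\Pi_0$.* For each subformula occurrence $\theta$ there are predicates $\theta^+$ and $\theta^-$. Their arguments begin with an integer $Z_R$ for each relation $R$, where $R$ is an input relation or equality on objects. These are followed by the variables in scope, including a counter for each enclosing ifp operator. Every variable is restricted to its sort by a body atom. Call the values $\bar z$ *correct* if $z_R=|R|+1$ for all $R$. In particular, $z_==n+1$.

The following *arithmetic* relations are defined from $zero$, $last$ and $succ$ by ordinary Datalog rules: being an integer, $<$, $\le$, $\ne$, the relation $l+j\ge z$, and lexicographic successor on tuples. The other rules are listed below, omitting arguments that are passed on unchanged.

- For $\theta=R(\bar x)$, use $\theta^+\leftarrow R(\bar X)$ and
$$add_R(\bar X,\bar Y)\leftarrow R(\bar Y),\qquad add_R(\bar X,\bar X)\leftarrow,\qquad \theta^-\leftarrow\mathrm{COUNT}[\bar Y:add_R(\bar X,\bar Y)]\ge Z_R.$$
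- Comparisons of numbers use the arithmetic relations, and negation exchanges the two signs.
- For $\theta=\eta_1\wedge\eta_2$, use $\theta^+\leftarrow\eta_1^+,\eta_2^+$, and $\theta^-\leftarrow\eta_i^-$ for $i=1,2$.
- For $\theta=\exists j\,\eta$, use $\theta^+\leftarrow\eta^+(J)$ and $\theta^-\leftarrow all(J),last(J)$, with
$$all(J)\leftarrow zero(J),\eta^-(J),\qquad all(J')\leftarrow all(J),succ(J,J'),\eta^-(J').$$
- For $\theta=\exists^{\ge j}x\,\eta$, use
$$\theta^+\leftarrow\mathrm{COUNT}[X:\eta^+(X)]\ge J,\qquad \theta^-\leftarrow L+J\ge Z_=,\ \mathrm{COUNT}[X:\eta^-(X)]\ge L.$$
- For $\theta=[\mathrm{ifp}_{P,\bar y}\,\psi](\bar u)$, use a counter $T$ of $|\bar y|+1$ integers, whose last value exceeds or equals the number of possible tuples $\bar y$. The rules are $P^-(0,\bar Y)\leftarrow$ and
$$P^+(T{+}1,\bar Y)\leftarrow P^+(T,\bar Y),\qquad P^+(T{+}1,\bar Y)\leftarrow\psi^+(T,\bar Y),$$
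$$P^-(T{+}1,\bar Y)\leftarrow P^-(T,\bar Y),\ \psi^-(T,\bar Y).$$
Occurrences of $P$ in $\psi$ read $P^\pm$ at the current counter, and $\theta^\pm$ reads $P^\pm$ at the last one.

For correct $\bar z$, induction on formulas and counters shows that, in the least model $I_0$, the relation $\theta^+$ is the one defined by $\theta$ and $\theta^-$ is its complement. In the counting case, if $h$ objects satisfy $\eta$, then some $l\le n-h$ satisfies $l+j\ge n+1$ exactly when $h<j$.

*The model $I_0$ is G-stable.* The arithmetic relations are derived without aggregates. Discard the ground rules having a false arithmetic atom. The remaining dependencies among non-arithmetic atoms, including those through aggregate domains, are acyclic for all values of $\bar z$. Indeed, $all$ refers to itself only at smaller integers. The atoms for $\psi$ at counter $t$ read $P^\pm$ only at $t$, and $P^\pm$ at $t+1$ reads only atoms at $t$. Every atom of $I_0$ has a rule with a true body, so induction along this acyclic order derives it in the G-reduct.

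*Selecting the correct values.* Add to $\Pi_0$ the rules $big_R(Z)\leftarrow\mathrm{COUNT}[\bar Y:R(\bar Y)]\ge Z$, which preserve acyclicity. The value $z_R$ is correct if and only if it is not in $big_R$ and has a predecessor in $big_R$. So "some correct $\bar z$ satisfies $\varphi^+(\bar z)$" is a first-order sentence about $I_0$, and it holds if and only if $D\models\varphi$.

Let $\Pi_1$ express this sentence in the desired mode by Theorem 1, with the predicates of $\Pi_0$ as input predicates. The least model of $\Pi_0\cup\Pi_1$ is that of $\Pi_1$ over the database $I_0$. Since the reduct of $\Pi_0$ derives exactly $I_0$, this model is G-stable for $\Pi_0\cup\Pi_1$ if and only if it is G-stable for $\Pi_1$ over $I_0$. Hence $\Pi_0\cup\Pi_1$ expresses $\varphi$. □

**Proof of Corollary 1.** Least models are definable in FPC, so the inclusion follows from Theorem 2. Bipartite perfect matching is definable in FPC (Blass et al. 2002).

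Suppose a positive program expressed it under F-stable semantics. Fix the two sides of the graph, with $n$ vertices each. The ground program has polynomial size and converges in polynomially many iterations. Threshold functions have monotone circuits of polynomial size. Unfolding the iterations therefore gives monotone circuits of polynomial size in the edge variables. This contradicts the lower bound $n^{\Omega(\log n)}$ of Razborov (1985). □

### A.2 Proof of Theorem 3

Fix a negation-stratified program $\Pi$ with counting aggregates. Let $k\ge2$ exceed all its arities, all its constant bounds, and the number of variables, global and local, of each rule.

**Layered databases.** Let $\Lambda_m=\{0,\dots,m,\infty\}$. Two indices are *close* if they are equal, or are finite and differ by one. Consider an undirected graph whose vertices are partitioned into *layers* $L_i$, for $i\in\Lambda_m$, and write $\lambda(u)$ for the layer index of $u$.

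For a set $A$ of fewer than $k$ vertices, $B\subseteq A$ and $j\in\Lambda_m$, the *cell* $C(A,B,j)$ consists of the vertices of $L_j\setminus A$ whose set of neighbors in $A$ is exactly $B$. The cell is *heavy* if $B=\emptyset$, or if $B=\{u\}$ with $\lambda(u)$ close to $j$. Otherwise it is *light*.

**Lemma 3.** *For every $m$ there are such a graph and a number $K\ge k^2$ with the following properties, for every set $A$ of fewer than $k$ vertices:*

- *(a) every cell over $A$ has at least $\sqrt K$ vertices;*
- *(b) every heavy cell over $A$ has at least $K$ vertices;*
- *(c) if $w$ vertices lie in light cells over $A$, then $(w+1)(k+1)^k<K$.*

*Proof.* Choose $\delta>0$ with $2^{k+1}(m+2)(k+1)^k\delta<1/8$. Take layers of size $N$. Join two vertices, independently, with probability $\delta$ if their layers are close and $\delta^2$ otherwise.

The size of a cell is binomial, with between $N-k$ and $N$ trials and some success probability $\pi$. Since $(1-\delta)^k\ge1/2$, we have $\pi\ge\delta^{2k}/2$ for all cells and $\pi\ge\delta/2$ for heavy cells. For light cells, $\pi\le\delta^2$. There are polynomially many cells in $N$. By Chernoff's bound, for all large $N$ there is a graph in which every cell has size between $\pi N/2$ and $2\pi N$.

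Put $K=\lfloor\delta N/4\rfloor$. Then (b) holds, and (a) holds for large $N$. Moreover $w\le2^{k+1}(m+2)\delta^2N$, so $w(k+1)^k<\delta N/8$. This gives (c) for large $N$. □

Fix such a graph and number for each $m$. For a vertex $v$, let $D(m,v)$ be the database whose universe consists of the vertices and the number $K$. Vertices are not numbers. The relation $friend$ is the edge relation, $init=L_0$, $quota=\{K\}$ and $vip=\{v\}$.

By (b), every vertex of $L_{i+1}$ has at least $K$ neighbors in $L_i$. By (c), a vertex of $L_\infty$ has fewer than $K$ neighbors outside $L_\infty$. Hence

$$D(m,v)\in\mathrm{PARTY}\iff\lambda(v)\ne\infty.\tag{3}$$

**Maps.** Let $D=D(m,v)$ and $D'=D(m',v')$, with numbers $K$ and $K'$, and let $\alpha\subseteq\Lambda_m\times\Lambda_{m'}$. An *$\alpha$-map* is an isomorphism $f$ between induced subgraphs with at most $k$ vertices, such that $f(v)=v'$ and $(\lambda(u),\lambda(f(u)))\in\alpha$ for all $u$ in its domain. It is extended by $f(K)=K'$.

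Call $\alpha$ *total* if it relates every index of $\Lambda_m$ to some index. In that case, by (a), an $\alpha$-map on fewer than $k$ vertices extends to any further vertex.

For sets of atoms, write $I\to_\alpha I'$ if every $\alpha$-map sends the atoms of $I$ over its domain to atoms of $I'$. A set $I$ is *regular* if $I\to_=I$ within its own database. Finally, write $\alpha\lhd\beta$ if $\alpha$ is total, $\alpha\subseteq\beta$, and the following holds: whenever $(i,i')\in\alpha$ and $j$ is close to $i$, some $j'$ close to $i'$ has $(j,j')\in\beta$.

**Lemma 4.** *Let $\alpha\lhd\beta$ and $I\to_\beta I'$, with $I'$ regular.*

- *(i) If an $\alpha$-map is defined on the global values of a rule instance, it sends each aggregate of the instance that is true in $I$ to an aggregate that is true in $I'$.*
- *(ii) Suppose that $\beta$-maps also preserve falsity of the predicates negated in a rule. Then the sets $H$ and $H'$ of heads produced by that rule from $I$ and $I'$ satisfy $H\to_\alpha H'$.*

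*Proof.* (i) Restrict the map $f$ to the set $A$ consisting of $v$ and the vertices among the global values. Let $S$ and $S'$ be the sets of tuples counted on the two sides. Call a vertex *new* if it is outside $A$, or outside $f(A)$ on the other side.

Suppose $S'$ contains a tuple with new vertices. By regularity, it contains all tuples obtained by choosing these vertices again, one after the other, with the same layers and adjacencies. By (a) and (b), it follows that $|S'|\ge\sqrt{K'}\ge k$. It also follows that $|S'|\ge K'$ if the tuple has two distinct new vertices, or has one in a heavy cell over $f(A)$.

Let the bound be a constant. If no tuple of $S$ has a new vertex, $f$ injects $S$ into $S'$. Otherwise, extend $f$ to such a tuple. Its image is in $S'$, so $|S'|\ge k$ exceeds the bound.

Let the bound be a variable, whose value must then be $K$. By (c), there are fewer than $K$ tuples having either no new vertex, or a single one that lies in a light cell. So $S$ contains a tuple of one of two kinds.

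- It has two distinct new vertices. Then any extension of $f$ to the tuple gives $|S'|\ge K'$.
- It has a single new vertex, in a heavy cell $C(A,B,j)$. Since $\alpha\lhd\beta$, there is $j'$ with $(j,j')\in\beta$ such that $C(f(A),f(B),j')$ is heavy. Extending $f$ into this cell gives a $\beta$-map, and again $|S'|\ge K'$.

(ii) Restrict the given $\alpha$-map to $v$ and the arguments of the head. Extend it to the global values of an instance whose body is true in $I$. The image of this body is true in $I'$, by (i) and the assumptions. □

Take $\alpha$ and $\beta$ to be the identity, and note that complements of regular sets are regular. Lemma 4 then shows that every set obtained from the input facts by iterating the strata in order, each any number of times, is regular.

Two sets of atoms *agree under* an equivalence relation on indices if its maps preserve membership in both directions. Let $\equiv_d$ be the equivalence with classes $\{0\},\dots,\{d\}$, $\{d+1,d+2,\dots\}$ and $\{\infty\}$.

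For a tuple $\bar a$ in $D(m,v)$, list the distinct vertices of $v,\bar a$ in order of first occurrence. The *shape* of $\bar a$ records the graph induced on this list, and which entry of $\bar a$ equals which listed vertex or $K$. The *profile* of $\bar a$ is the list of their layer indices. Two tuples correspond under an $\alpha$-map exactly when they have the same shape and their profiles are related by $\alpha$ in each coordinate.

**Lemma 5.** *There is $d$ such that the perfect models of $\Pi$ on any $D(m,v)$ and $D(m',v')$ with $m,m'>d$ agree under $\equiv_d$.*

*Proof.* The input relations agree under $\equiv_0$. Suppose that $d$ works below some stratum, and let $m,m'>d$. Define

$$(i,i')\in\alpha\iff i=i'\ \text{ or }\ d<i'\le i<\infty.$$

The relation $\alpha$ is total, since every finite $i>d$ is related to $d+1$. To verify $\alpha\lhd\alpha$, let $(i,i')\in\alpha$ and let $j$ be close to $i$. If $i'<i$, take $j'=i'$. If $i=i'$, take $j'=j$, unless $j=m'+1$, in which case take $j'=m'$.

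Since $\alpha$ is contained in $\equiv_d$, its maps preserve truth and falsity below the stratum. By Lemma 4 and induction on the iterations, they preserve truth in the stratum. In particular, the truth of an atom of the stratum depends only on its predicate, shape and profile, and not on the database.

Fix a predicate, a shape, and those entries of the profile that are at most $d$ or are $\infty$. The other entries form a vector of integers greater than $d$. By (a), every such vector occurs in some $D(m,v)$. Preservation under $\alpha$-maps shows that the vectors for which the atom is false form an upward closed set. By Dickson's lemma, this set has finitely many minimal elements.

Only finitely many sets arise in this way. Let $d'\ge d$ bound all entries of all their minimal elements. Replacing finite entries greater than $d'$ by other such entries does not affect membership in any of the sets. Hence $d'$ works for this stratum too, and induction on the strata concludes the proof. □

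The next lemma expresses that a G-reduct does not count. Unlike Lemma 4, it can be iterated without any condition relating the equivalence to closeness.

**Lemma 6.** *Let $\approx$ be an equivalence on $\Lambda_m$, and let $I,I'$ be sets of atoms over $D(m,v)$ and $D(m,v')$ that interpret the input predicates as these databases do. Suppose that $\approx$-maps preserve, in both directions, the truth of atoms and of the aggregates of rule instances. Then the stages $J_i$ and $J'_i$ of the two G-reducts agree under $\approx$, for every $i$.*

*Proof.* Use induction on $i$. Input facts are preserved by assumption. Let an atom of $J_{i+1}$ be derived from a rule instance, and let a $\approx$-map be defined on its arguments. Restrict the map to $v$ and these arguments, and extend it to the global values of the instance. The image instance has a body true in $I'$, and its positive atoms are in $J'_i$.

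Consider an atom of $I'$ in the domain of one of its aggregates. Extend the inverse map to the local values of this atom. The preimage is in $I$ and in the domain of the original aggregate, hence in $J_i$. So the atom is in $J'_i$. The image of the head is therefore in $J'_{i+1}$. The other direction is symmetric. □

**Proof of Theorem 3.** Let $d$ be given by Lemma 5.

*Coherence forces fast convergence.* Let $m>d$, and let $I$ be a G-stable model of $\Pi[D(m,v)]$. By Lemma 1 it is the perfect model, so it agrees with itself under $\equiv_d$.

On $\Lambda_m$ we have ${\equiv_{d+1}}\lhd{\equiv_d}$: take $j'=j$ if $i=i'$, and $j'=i'$ otherwise. By Lemma 4(i), Lemma 6 applies to $\equiv_{d+1}$ with $I'=I$. Membership in each $J_i$ thus depends only on the predicate, the shape, and the $\equiv_{d+1}$-classes of the profile. The number of such combinations has a bound $\rho$ independent of $m$ and $v$. The stages increase, so $I=J_\rho$.

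For any database $D$, let $M(D)$ be obtained by evaluating the strata in order, with only $\rho$ iterations each. By Lemma 1, $I=M(D(m,v))$.

*Fast convergence cannot decide PARTY.* Let $s$ be the number of strata, and put $t=s\rho+1$. Choose $m>\max(d,t)$, $v\in L_m$ and $v'\in L_\infty$. By (3), $D=D(m,v)$ is in PARTY and $D'=D(m,v')$ is not.

For $h\le t$, let $\approx_h$ have the classes $\{0\},\dots,\{h\}$ and $\{h+1,\dots,m,\infty\}$. As above, ${\approx_{h+1}}\lhd{\approx_h}$. The input relations of $D$ and $D'$ agree under $\approx_0$. Applying Lemma 4(ii) in both directions, once per iteration, shows that $M(D)$ and $M(D')$ agree under $\approx_{t-1}$. By Lemma 4(i), they satisfy the assumptions of Lemma 6 for $\approx_t$.

Since $m\approx_t\infty$, the map $v\mapsto v'$ is a $\approx_t$-map. It extends to any atom or rule instance on either side.

Suppose that $\Pi[D]$ is G-coherent. Then $M(D)$ is a model and equals $J_\rho$. A rule instance violated by $M(D')$ would correspond to one violated by $M(D)$, so $M(D')$ is a model. By Lemma 6, $M(D')=J'_\rho$, so $M(D')$ is G-stable. The same argument applies with $D$ and $D'$ exchanged.

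Therefore either both ground programs are G-incoherent, or each has exactly one G-stable model and the two models agree on $yes$. In every mode, $\Pi$ gives the same answer on $D$ and $D'$. □

## Appendix B: Proofs of Section 4

**Proof of Lemma 2.** By induction on rounds, decided literals keep their values, and no atom is made both true and false. Let $T$ be the final set of true atoms. All literals are eventually decided, so every rule whose body is true in $T$ has its head in $T$. Thus $T$ is a model. Induction on rounds also shows that every supported model agrees with every decision, and hence equals $T$.

Let $J\subseteq T$ be a model of either reduct with respect to $T$. We show by induction on rounds that $T\subseteq J$. When a rule makes its head true, its positive atoms and all atoms of $T$ in the domains of its aggregates have been made true earlier, and so belong to $J$. The body of the reduced rule is then true in $J$, and the head is in $J$.

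Hence $T$ is both F- and G-stable. Uniqueness follows because stable models are supported. □

**Proof of Theorem 4.** Consider the final state of the strict evaluation of $pred(\varphi)[D]$, in which input atoms and equalities are decided. We prove the following by induction, for each copy of a subformula $\theta$ and each value $\bar v$ of its arguments.

> If the relations read for the free relation variables of $\theta$ at $\bar v$ are completely decided, then all atoms introduced for $\theta$ and its subformulas whose arguments begin with $\bar v$ are decided, and $p_\theta(\bar v)$ has the truth value of $\theta$.

For $\theta=\varphi$ this is the first assertion of the theorem. The cases of atoms, $\neg$, $\wedge$, $\exists$ and $Q$ are immediate from Definition 2.

Let $\theta=[\mathrm{ifp}_{P,\bar y}\,\psi](\bar u)$, and omit $\bar v$. Let $|a|$ be the least $i$ with $a\in P^i$, or $\infty$ if there is none. Let $\ell$ be the least index with $P^\ell=P^{\ell+1}$. By the induction hypothesis, $first$ is decided and equals $P^1$, so $some$ is decided too. Moreover, whenever $upto(c,\cdot)$ is completely decided and equals a set $S$, the relation $next(c,\cdot)$ is decided and equals $\psi(S)$.

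*Claim.* If $|b|=i\le\ell$, then $upto(b,\cdot)$ is completely decided and equals $P^i$. Consequently, $next(b,\cdot)$ equals $\psi(P^i)$, and $more(b)$ is decided and is true exactly when $i<\ell$.

The claim is proved by induction on $i\ge1$. First,

$$upto(c,a)\text{ is made true whenever }|a|\le i\le|c|.\tag{4}$$

For $|a|=1$ this follows from $r_1$. Otherwise choose $e$ with $|e|=|a|-1<i$. Then $next(e,a)$ is true and $upto(e,c)$ is false, so $r_2$ applies. Taking $c=b$ in (4) settles the tuples of $P^i$.

Now let $|a|>i$. Each rule for $upto(b,a)$ has a false literal:

- In $r_1$, the atom $first(a)$ is false. In $r_4$, the atom $some$ is true.
- In an instance of $r_2$ or $r_3$ with $|c|\ge i$, the atom $upto(c,b)$ is true by (4).
- In an instance of $r_2$ with $|c|<i$, the atom $next(c,a)$ is false, because $\psi(P^{|c|})\subseteq P^i$.
- In an instance of $r_3$ with $|c|<i$, the atom $more(c)$ is true, because $|c|<\ell$.

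So $upto(b,a)$ is made false, and the claim is proved.

If $|b|=\infty$, every atom $upto(b,a)$ is made true. This follows from $r_4$ if $\ell=0$, and otherwise from $r_3$ with any $c$ such that $|c|=\ell$.

All atoms over $upto$ are now decided, and $upto(b,a)$ is true exactly when $|a|\le|b|$. All remaining atoms introduced for $\theta$ are therefore decided. By $r_7$ and $r_8$, $fix(a)$ is true if and only if $|a|=1$, or $a\in\psi(P^{|c|})$ for some $c$ with $|c|<|a|$. This says that $|a|$ is finite, which completes the induction.

For the converse, strict evaluation is a simultaneous inflationary induction on two relations $T_p$ and $F_p$ for each predicate $p$, holding its true and its false tuples. An aggregate over $q$ is decided true when

$$\forall\bar y\,\big(T_q(\bar x,\bar y)\vee F_q(\bar x,\bar y)\big)\ \wedge\ Q[\bar z;\bar y:T_q(\bar x,\bar y)]$$

holds. It is decided false when the same formula holds with its second conjunct negated. The remaining conditions of Definition 2 are first-order, so each $T_p$ is definable in $\mathrm{IFP}(\mathcal Q)$. □

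**Proof of Theorem 5.** Let $\mathcal Q$ be the set of aggregate functions of $\Pi$, and let $I$ be a model of $\Pi[D]$. Every aggregate of $F(\Pi[D],I)$ is true in $I$, so by convexity it is monotone on the subsets of $I$. The immediate consequence operator of this reduct is therefore a monotone operator on the subsets of $I$. Hence $I$ is F-stable if and only if the inflationary iteration of that operator reaches $I$.

It follows that "$I$ is an F-stable model of $\Pi[D]$" is a sentence $\sigma$ of $\mathrm{IFP}(\mathcal Q)$ over all predicates of $\Pi$. Let $\Pi'$ consist of $pred(\sigma)$, the rule $bad\leftarrow{\sim}bad,{\sim}p_\sigma$, and, for each non-input predicate $p$ of $\Pi$, the rules

$$p(\bar X)\leftarrow{\sim}\hat p(\bar X),\qquad \hat p(\bar X)\leftarrow{\sim}p(\bar X),$$

where $bad$ and the predicates $\hat p$ are fresh.

Let $M$ be a G-stable model of $\Pi'[D]$, and let $I$ be its restriction to the predicates of $\Pi$. Since $M$ is a supported model, each $\hat p$ is the complement of $p$, the atom $bad$ is false, and $p_\sigma$ is true. On the predicates of $pred(\sigma)$, $M$ is a supported model of that program over the database $I$. By Lemma 2 and Theorem 4, $M$ is determined by $I$, and $I$ satisfies $\sigma$.

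Conversely, let $I$ be F-stable. Extend it by the complements $\hat p$ and by the model of $pred(\sigma)$ over $I$ given by Lemma 2. The result contains $p_\sigma$, so it is a model of $\Pi'[D]$. Its G-reduct contains the true atoms over the predicates $p$ and $\hat p$ as facts, and it derives the remaining true atoms by Lemma 2. The extension is therefore G-stable. □
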